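\documentclass{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{asm}{Assumption}
\newtheorem{dfn}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\prog}{\operatorname{prog}}

\title{A Short Proof for Optimal Asynchronous Nonconvex Optimization\\ under Heavy-Tailed Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper revisits the theorem of Wu and Luo on asynchronous normalized SGD with momentum when the gradient noise has a finite $p$th moment, $p\in(1,2]$.
We prove it, with the original algorithm and constants, in about one page and without a martingale moment inequality.
Once a constant coordinate is appended to the momentum error, one elementary inequality about the Euclidean norm controls both the descent and the noise.
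We also give short self-contained proofs of the time complexity and of the matching lower bounds.
\end{abstract}

\section{Introduction}

Our subject is the problem
\begin{equation}\label{eq:prob}
\min_{x\in\R^d} f(x):=\E_{\xi\sim\mathcal D}[F(x;\xi)],
\end{equation}
where $f$ is smooth and need not be convex.
A server seeks a point with small gradient, using stochastic gradients from $n$ workers that run at different speeds.
These gradients arrive late, and their variance may be infinite.

The finite-variance case is well understood.
Mishchenko et al.~\cite{mishchenko} and Koloskova et al.~\cite{koloskova} analyzed asynchronous SGD under arbitrary delays.
Tyurin and Richt\'arik~\cite{rennala} found the optimal time complexity for fixed worker speeds, and Tyurin~\cite{tyurin} did so for varying speeds.
Maranjyan et al.~\cite{ringmaster} attained both bounds by dropping every gradient whose delay reaches a threshold.
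Sadiev et al.~\cite{lmo} recently analyzed this rule for momentum methods in general norms, again with finite variance.

For heavy-tailed noise~\cite{zhang}, the normalized momentum method of Cutkosky and Mehta~\cite{cutkosky} is optimal on one machine.
H\"ubler et al.~\cite{hubler} and Liu and Zhou~\cite{liu} show this by writing the momentum error as a sum over the whole past and applying a moment inequality for vector martingales.
He et al.~\cite{he} work instead with a recursion for the $p$th power of the error.
Wu and Luo~\cite{wu} combined the method with the delay threshold and obtained the optimal time complexity for every $p\in(1,2]$.
They take the first route, and quote a vector form of the von Bahr--Esseen inequality~\cite{vbe} from~\cite{hubler} to handle the heavy tails.

We show that neither the martingale inequality nor the $p$th power of the error is needed. Our contributions are the following.
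\begin{itemize}
\item We prove the main theorem of~\cite{wu} (Theorem~\ref{thm:main}) from a one-step contraction. The only probabilistic operation is a conditional expectation over one sample.
\item Our proof covers the bias caused by starting the momentum at zero. This term is missing from the argument in~\cite{wu}, and we show that the stated constants absorb it.
\item We derive the time complexity and the lower bounds from scratch. The two lower bounds share a simple hard function and one use of Markov's inequality.
\end{itemize}

\section{Preliminaries}

This section recalls the setting of~\cite{wu} for problem~\eqref{eq:prob}. All norms are Euclidean, and constants in $\mathcal O(\cdot)$ and $\Omega(\cdot)$ may depend on $p$.

\begin{asm}\label{asm:smooth}
The gradient $\nabla f$ is $L$-Lipschitz, and $f^\star:=\inf f>-\infty$.
\end{asm}

Write $\Delta:=f(x_0)-f^\star$, which we take to be positive. Assumption~\ref{asm:smooth} gives the usual bounds
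\begin{equation}\label{eq:smooth}
f(y)\le f(x)+\langle\nabla f(x),y-x\rangle+\frac L2\|y-x\|^2
\qquad\text{and}\qquad
\|\nabla f(x_0)\|^2\le 2L\Delta,
\end{equation}
where the second follows from the first with $x=x_0$ and $y=x_0-\nabla f(x_0)/L$.

\begin{asm}[\cite{zhang}]\label{asm:noise}
For some $p\in(1,2]$ and $\sigma\ge0$, every $x$ satisfies $\E[\nabla F(x;\xi)]=\nabla f(x)$ and $\E\|\nabla F(x;\xi)-\nabla f(x)\|^p\le\sigma^p$.
\end{asm}

As usual, each computation draws a fresh sample, arrival times do not depend on the samples, and communication takes no time.
Running time is measured in the fixed computation model or the universal computation model.

\begin{asm}[fixed model~\cite{mishchenko}]\label{asm:fixed}
One stochastic gradient costs worker $i$ at most $\tau_i$ units of time. The workers are numbered so that $0<\tau_1\le\dots\le\tau_n$.
\end{asm}

\begin{asm}[universal model~\cite{tyurin}]\label{asm:universal}
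Worker $i$ has a locally integrable power $\upsilon_i\ge0$ and cumulative work $V_i(t):=\int_0^t\upsilon_i(\tau)\,\mathrm d\tau$. A computation begun at time $s$ ends as soon as $V_i(t)-V_i(s)\ge1$.
\end{asm}

\begin{remark}
In the fixed model we set $V_i(t):=t/\tau_i$. Then, in both models, $V_i$ grows by at most $1$ during one computation.
\end{remark}

\section{The Algorithm and Main Results}\label{sec:main}

The method RANSGDm~\cite[Algorithm~1]{wu} has parameters $R$, $\eta$, $\beta$ and $K$.
The server starts from $x_0$, with $v_0=0$ and counter $k=0$.
Each worker repeatedly reads the current iterate and its index $\iota$, computes a stochastic gradient there, and returns it.
The server drops the gradient if $k-\iota\ge R$ on arrival.
Otherwise it calls the gradient $g_k$, records the delay $\delta_k:=k-\iota$, sets
\begin{equation}\label{eq:update}
v_{k+1}=\beta_kv_k+(1-\beta)g_k,\qquad
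x_{k+1}=x_k-\eta\frac{v_{k+1}}{\|v_{k+1}\|},\qquad
\beta_k=\begin{cases}0,&k\le1,\\ \beta,&k\ge2,\end{cases}
\end{equation}
and increases $k$ by one. If $v_{k+1}=0$, the iterate stays in place.
After $K$ updates, the output $\hat x$ is drawn uniformly from $x_0,\dots,x_{K-1}$.

The main theorem reads as follows.

\begin{thm}[{\cite[Theorem~1]{wu}}]\label{thm:main}
Let Assumptions~\ref{asm:smooth} and~\ref{asm:noise} hold, let $\epsilon>0$, and put
\[
\alpha=\min\left\{1,\left(\frac{\epsilon}{3\cdot2^{\frac{p+1}{p}}\sigma}\right)^{\frac p{p-1}}\right\},\quad
R=\left\lceil\frac1\alpha\right\rceil,\quad
\eta=\frac{\alpha\epsilon}{24L},\quad
\beta=1-\alpha,\quad
K=\left\lceil\frac{72L\Delta}{\alpha\epsilon^2}\right\rceil,
\]
with $\alpha=1$ if $\sigma=0$. Then the output of RANSGDm satisfies $\E\|\nabla f(\hat x)\|\le\epsilon$.
\end{thm}

Counting accepted gradients converts $K$ into running time.
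Here we assume $\epsilon^2\le2L\Delta$, since otherwise $\|\nabla f(x_0)\|<\epsilon$ by~\eqref{eq:smooth}.

\begin{cor}\label{cor:fixed}
Under Assumption~\ref{asm:fixed}, the run in Theorem~\ref{thm:main} takes time $\mathcal O(\mathcal T)$, where
\[
\mathcal T:=\min_{m\in[n]}\left(\frac1m\sum_{i=1}^m\frac1{\tau_i}\right)^{-1}
\left(\frac{L\Delta}{\epsilon^2}+\frac{L\sigma^{\frac p{p-1}}\Delta}{m\,\epsilon^{\frac{3p-2}{p-1}}}\right).
\]
\end{cor}

\begin{cor}\label{cor:universal}
Under Assumption~\ref{asm:universal}, the run in Theorem~\ref{thm:main} ends by time $T_{\bar K}$, where $\bar K:=\lceil72L\Delta/\epsilon^2\rceil$, $T_0:=0$ and, with $\min\emptyset=\infty$,
\[
T_j:=\min\left\{T\ge T_{j-1}:\ \sum_{i=1}^n\left\lfloor\frac{V_i(T)-V_i(T_{j-1})}{4}\right\rfloor\ge R\right\}.
\]
\end{cor}

\begin{remark}
Corollary~2 of~\cite{wu} is printed without the floors, but they are necessary. Without them, $\upsilon_i\equiv1$ and large $n$ would give $T_{\bar K}<1$, a time at which no gradient has been computed.
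\end{remark}

\section{The Complexity Analysis}\label{sec:analysis}

This section states the two lemmas behind Theorem~\ref{thm:main} and explains the idea. Appendices~\ref{app:angle}--\ref{app:main} contain the complete proofs.

Put $c:=\epsilon/24$. The choice of parameters, together with $\delta_k\le R-1$, gives
\begin{equation}\label{eq:param}
L\eta=\alpha c,\qquad \delta_k\le\frac1\alpha,\qquad 2\alpha^{p-1}\sigma^p\le(4c)^p,\qquad \frac\Delta\eta\le8cK.
\end{equation}
Let $z_k:=x_{k-\delta_k}$, and let $\E_k$ denote expectation given the arrival times and $g_0,\dots,g_{k-1}$.
These data determine $x_0,\dots,x_k$, $v_k$ and $z_k$, and the sample in $g_k$ is independent of them. Hence
\begin{equation}\label{eq:noise}
\E_kg_k=\nabla f(z_k)\qquad\text{and}\qquad \E_k\|g_k-\nabla f(z_k)\|^p\le\sigma^p.
\end{equation}

The proof is built on the length that a vector $b$ loses when it is projected onto the direction of $a\ne0$:
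\[
D(a,b):=\|b\|-\frac{\langle a,b\rangle}{\|a\|}\ \ge0.
\]

\begin{lem}\label{lem:angle}
For all $a\ne0$, all $b$ and all $r\in[1,2]$, we have $\displaystyle D(a,b)\le\frac{2\|b-a\|^r}{(4\|a\|)^{r-1}}$.
\end{lem}

The case $r=1$ is the familiar bound on the loss from stepping along $v_{k+1}$ instead of $\nabla f(x_k)$; see~\cite[Lemma~7]{hubler}.
The same quantity also measures the effect of noise on a norm. Indeed, a random vector $b$ with mean $a\neq0$ satisfies
\begin{equation}\label{eq:jensen}
\E\|b\|-\|a\|=\E D(a,b).
\end{equation}
With $r=p$, Lemma~\ref{lem:angle} bounds this by the $p$th central moment of $b$, provided that $a$ stays away from zero.
We enforce this by giving the momentum error an extra, constant coordinate:
\[
\mu_k:=\bigl(v_{k+1}-\nabla f(x_k),\ c\bigr)\in\R^{d+1}.
\]
In each round, $\E\|\mu_k\|$ is then multiplied by $1-\alpha$ and increased by at most $7\alpha c$.
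The motion of the iterate, the delay and the extra coordinate contribute $\alpha c$ each, and the noise contributes $4\alpha c$.
This leads to the following bound.

\begin{lem}\label{lem:track}
In the setting of Theorem~\ref{thm:main}, for all $0\le k<K$ and with $\beta^0=1$, we have
\[
\E\|v_{k+1}-\nabla f(x_k)\|\le\E\|\mu_k\|\le7c+\alpha\beta^k\frac{\Delta}{12\eta}.
\]
\end{lem}

Summing the descent inequality~\eqref{eq:smooth} along the iterates then gives $\E\|\nabla f(\hat x)\|\le\frac{143}{144}\epsilon$.

\paragraph{Discussion}
The descent step goes back to~\cite{cutkosky}, and the split of the error into drift, staleness and noise is that of~\cite{wu}. What changes is the way the error is estimated.
\begin{itemize}
\item The proof in~\cite{wu} unrolls the recursion into three weighted sums. For the noise sum it passes to $p$th moments and invokes the vector von Bahr--Esseen inequality. Here there is no noise sum, and that inequality is replaced by Lemma~\ref{lem:angle}, half of which the descent step needs anyway.
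\item The closest earlier argument is the one-step recursion of He et al.~\cite{he} for the method without delays. A $p$th power has to be expanded, separated from the drift, and converted back to the first power that occurs in the descent inequality. Our potential is itself a norm, so drift and delay need only the triangle inequality, and nothing is converted back.
\item The function $\sqrt{\|u\|^2+c^2}$ is the classical pseudo-Huber smoothing of the norm~\cite{charbonnier}, and moment functions other than powers are well known in martingale theory~\cite{alsmeyer,pinelis}. We claim only its use in this analysis.
\item The recursion in~\cite[equation~(5)]{wu} omits the term $(\beta_k-\beta)\nabla f(x_k)$, which is present at $k=1$. As a result, Lemma~3 there fails as stated. With one worker, exact gradients, $f(x)=Lx^2/2$ and $\beta>0$, the error $v_2-\nabla f(x_1)=-\beta Lx_1$ is unbounded in $x_0$, while the asserted bound does not involve $x_0$. The last term of our Lemma~\ref{lem:track} accounts for this bias.
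\end{itemize}

\section{The Lower Complexity Bounds}\label{sec:lower}

We next state the lower bounds of~\cite{wu}, which show that the running times above are optimal. They are proved in Appendix~\ref{app:lower} and play no part in the proof of Theorem~\ref{thm:main}.
The following class contains the algorithms of~\cite[Definitions~1 and~3]{wu}, which are modeled on~\cite{rennala,tyurin}.

\begin{dfn}\label{dfn:class}
A zero-respecting algorithm starts at $x_0=0$ and may hand a point to an idle worker at any time.
Every point it forms is supported on coordinates that are nonzero in some gradient estimate already received.
A computation begun by worker $i$ at time $s$ can be collected at time $t$ only if $V_i(t)-V_i(s)\ge1$. Its sample is drawn on collection, independently of the past.
\end{dfn}

We say that an algorithm \emph{needs time $T$} if every point $\hat x$ that it forms before time $T$ has $\E\|\nabla f(\hat x)\|>\epsilon$.
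Fix $L,\Delta,\sigma,\epsilon>0$ and $p\in(1,2]$ with $\epsilon^2\le L\Delta/58368$, and take from~\cite{wu} the values
\begin{equation}\label{eq:dq}
d:=\left\lfloor\frac{L\Delta}{29184\,\epsilon^2}\right\rfloor\ge2
\qquad\text{and}\qquad
q:=\min\left\{\left(\frac{92\cdot2^{1/p}\epsilon}{\sigma}\right)^{\frac p{p-1}},\,1\right\}.
\end{equation}
An \emph{instance} consists of a function on $\R^d$ that satisfies Assumption~\ref{asm:smooth} and $f(0)-f^\star\le\Delta$, and a gradient estimator with the two properties in Assumption~\ref{asm:noise}.

\subsection{The Fixed Computation Model}

For $V_i(t)=t/\tau_i$, the bound of Corollary~\ref{cor:fixed} is tight.

\begin{thm}[{\cite[Theorem~2]{wu}}]\label{thm:lower-fixed}
There is an instance on which every zero-respecting algorithm needs time $\Omega(\mathcal T)$.
\end{thm}

\subsection{The Universal Computation Model}

For general $V_i$, the lower bound is given by the recursion of Corollary~\ref{cor:universal} with different constants.

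\begin{thm}\label{thm:lower-universal}
There is an instance on which every zero-respecting algorithm needs time $T_{\lfloor d/2\rfloor}$, where $T_0:=0$ and
\[
T_j:=\min\left\{T\ge T_{j-1}:\ \sum_{i=1}^n\bigl\lfloor V_i(T)-V_i(T_{j-1})\bigr\rfloor\ge\left\lceil\frac1{4q}\right\rceil\right\}.
\]
The same holds if the floors in this sum are removed.
\end{thm}

The version without floors, at the index $\lfloor d/2+\log(1/2)\rfloor\le\lfloor d/2\rfloor$, is~\cite[Theorem~3]{wu}.
Table~\ref{tab:compare} lists the outside results that our proofs no longer need.

\begin{table}[ht]
\centering
\caption{Results quoted without proof in~\cite{wu}, and the lemmas proved here in their place.}\label{tab:compare}
\smallskip
\begin{tabular}{lll}
\hline
Statement & Quoted in~\cite{wu} & Here\\
\hline
Theorem~\ref{thm:main} & angle inequality and vector von Bahr--Esseen inequality~\cite{hubler} & Lemma~\ref{lem:angle}\\
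Corollaries~\ref{cor:fixed}, \ref{cor:universal} & two bounds on the duration of $R$ updates~\cite{ringmaster} & Lemma~\ref{lem:count}\\
Theorems~\ref{thm:lower-fixed}, \ref{thm:lower-universal} & hard function~\cite{arjevani}, progress bound~\cite{rennala}, tail bound~\cite{tyurin} & Lemmas~\ref{lem:chain}, \ref{lem:window}\\
\hline
\end{tabular}
\end{table}

\section{Conclusion}

We have reproved the guarantee of Wu and Luo for RANSGDm by applying one inequality twice: to the step direction in $\R^d$, and to the momentum error in $\R^{d+1}$.
The bounds on running time, upper and lower, reduce to counting the computations that fit inside a time interval.
It would be interesting to see whether the extra coordinate also shortens the analysis of non-Euclidean methods such as that of~\cite{lmo} under heavy tails.

\appendix

\section{The Proofs for Results in Section~\ref{sec:main}}

\subsection{The Proof of Lemma~\ref{lem:angle}}\label{app:angle}

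\begin{proof}
Let $h:=\|b-a\|$ and $D:=D(a,b)$. Then
\[
D=\|b\|-\|a\|+\frac{\langle a,a-b\rangle}{\|a\|}\le2h
\qquad\text{and}\qquad
2\|a\|D=2\|a\|\|b\|-2\langle a,b\rangle\le h^2.
\]
Thus $D\le2h\min\{1,s\}$ with $s:=h/(4\|a\|)$, and $\min\{1,s\}\le s^{r-1}$.
\end{proof}

\subsection{The Proof of Lemma~\ref{lem:track}}

\begin{proof}
Let $\nu_k:=\mu_{k-1}$ for $k\ge2$. Rounds $0$ and $1$ start from zero momentum, so let $\nu_0=\nu_1:=(-\nabla f(x_0),c)$ and $x_{-1}:=x_0$.
By~\eqref{eq:update} and~\eqref{eq:noise}, for every $k\ge0$,
\[
a_k:=\E_k\mu_k=\beta\nu_k+\Bigl(\beta\bigl[\nabla f(x_{k-1})-\nabla f(x_k)\bigr]+\alpha\bigl[\nabla f(z_k)-\nabla f(x_k)\bigr],\ \alpha c\Bigr).
\]
Steps have length at most $\eta$, so by~\eqref{eq:param} the two brackets have norms at most $L\eta=\alpha c$ and $L\eta\delta_k\le c$. The last coordinate of $a_k$ is $c$. Therefore
\[
c\le\|a_k\|\le\beta\|\nu_k\|+3\alpha c.
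\]
Since $\|\mu_k-a_k\|=\alpha\|g_k-\nabla f(z_k)\|$, identity~\eqref{eq:jensen}, Lemma~\ref{lem:angle} with $r=p$, and~\eqref{eq:param}--\eqref{eq:noise} give
\[
\E_k\|\mu_k\|-\|a_k\|=\E_kD(a_k,\mu_k)\le\frac{2\alpha^p\sigma^p}{(4c)^{p-1}}\le4\alpha c.
\]
Together these yield the contraction
\begin{equation}\label{eq:contract}
\E\|\mu_k\|-7c\le\beta\bigl(\E\|\nu_k\|-7c\bigr).
\end{equation}
For the starting value, put $G:=\|\nabla f(x_0)\|$. From $(G-12c)^2\ge0$ and~\eqref{eq:smooth},
\[
\|\nu_0\|-7c\le G-6c\le\frac{G^2}{24c}\le\frac{L\Delta}{12c}=\frac{\alpha\Delta}{12\eta}.
\]
So~\eqref{eq:contract} proves the lemma for $k=0,1$, and then for all $k$ by induction.
\end{proof}

\subsection{The Proof of Theorem~\ref{thm:main}}\label{app:main}

\begin{proof}
By~\eqref{eq:smooth} and Lemma~\ref{lem:angle} with $r=1$, $a=v_{k+1}$ and $b=\nabla f(x_k)$,
\[
\|\nabla f(x_k)\|\le\frac{f(x_k)-f(x_{k+1})}{\eta}+2\|v_{k+1}-\nabla f(x_k)\|+\frac{L\eta}2.
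\]
This also holds, trivially, when $v_{k+1}=0$.
Average over $k<K$ and apply Lemma~\ref{lem:track}. Using $\sum_k\alpha\beta^k\le1$, $L\eta\le c$ and $\Delta/(\eta K)\le8c$, we obtain
\[
\E\|\nabla f(\hat x)\|\le\frac{\Delta}{\eta K}+2\left(7c+\frac{\Delta}{12\eta K}\right)+\frac c2
\le\left(8+14+\frac43+\frac12\right)c=\frac{143}{144}\,\epsilon.\qedhere
\]
\end{proof}

\subsection{The Proofs of Corollaries~\ref{cor:fixed} and~\ref{cor:universal}}

We use the counting argument of Maranjyan et al.~\cite{ringmaster}, in a form that covers both models.

\begin{lem}\label{lem:count}
If $\sum_{i=1}^n\max\{\lfloor V_i(t)-V_i(s)\rfloor-1,\,0\}\ge R$, then the server makes at least $R$ updates during $(s,t]$, or has stopped by time $t$.
\end{lem}

\begin{proof}
Let $k$ be the counter at time $s$. After the computation it is running at time $s$, worker $i$ completes at least $\lfloor V_i(t)-V_i(s)\rfloor-1$ more by time $t$.
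So at least $R$ gradients with index $\iota\ge k$ arrive. Each of them is accepted unless the counter has already reached $k+R$ or $K$.
\end{proof}

\begin{proof}[Proof of the corollaries]
The integer $R\bar K$ is at least $72L\Delta/(\alpha\epsilon^2)$, and hence at least $K$. Thus $\bar K$ consecutive intervals as in Lemma~\ref{lem:count} suffice.
Corollary~\ref{cor:universal} follows because $\lfloor w/4\rfloor\le\max\{\lfloor w\rfloor-1,0\}$ for $w\ge0$.

In the fixed model, take any $m\in[n]$ and $\theta:=(R+2m)/\sum_{i\le m}\tau_i^{-1}$. An interval of length $\theta$ qualifies, since $\sum_{i\le m}(\theta/\tau_i-2)=R$. The total time is therefore at most
\[
\bar K\theta=\bar K\left(\frac1m\sum_{i=1}^m\frac1{\tau_i}\right)^{-1}\left(2+\frac Rm\right).
\]
Corollary~\ref{cor:fixed} follows from $\bar K\le74L\Delta/\epsilon^2$ and $R\le1+(12\sigma/\epsilon)^{p/(p-1)}$.
\end{proof}

\section{The Proofs for Results in Section~\ref{sec:lower}}\label{app:lower}

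\subsection{Preliminaries for Lower Bound Analysis}

Let $\prog(x)$ be the largest $j$ with $x_{(j)}\ne0$, where $x_{(0)}:=1$.
The following function is a simplified variant of the chain of Carmon et al.~\cite{carmon}.
Let $\psi(t):=3t^2-2t^3$ on $[0,1]$, extended by $0$ to the left and by $1$ to the right, and let $\varphi(t):=\pi+2\arctan t$. Define
\[
H(x):=\sum_{j=1}^d\Bigl(\min\{x_{(j)},0\}^2-\psi(x_{(j-1)})\,\varphi(x_{(j)})\Bigr).
\]

\begin{lem}\label{lem:chain}
The function $H$ has the following properties.
\begin{enumerate}
\item[(a)] $H(0)-\inf H\le2\pi d$, and $\nabla H$ is $48$-Lipschitz.
\item[(b)] $|\partial_jH(x)|\le2$ for $j=\prog(x)+1$, and $\partial_jH(x)=0$ for larger $j$.
\item[(c)] If $\prog(x)<d$, then $\|\nabla H(x)\|\ge1$.
\end{enumerate}
\end{lem}

\begin{proof}
We have $\psi\in[0,1]$, $\psi'\in[0,3/2]$, $\varphi\in(0,2\pi)$ and $\varphi'\in(0,2]$. Moreover $\psi'$ is $6$-Lipschitz and $\varphi'$ is $2$-Lipschitz. All three terms in
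\[
-\partial_jH(x)=2\max\{-x_{(j)},0\}+\psi(x_{(j-1)})\varphi'(x_{(j)})+\psi'(x_{(j)})\varphi(x_{(j+1)})
\]
are nonnegative; the last is absent for $j=d$.

(a) Clearly $H(0)\le0$ and $H\ge-2\pi d$. The displayed expression is Lipschitz in $x_{(j-1)}$, $x_{(j)}$ and $x_{(j+1)}$ with constants $3$, $4+12\pi<42$ and $3$. By the triangle inequality, their sum is a Lipschitz constant for $\nabla H$.

(b) For $j>\prog(x)$ we have $x_{(j)}=0$, so the expression equals $2\psi(x_{(j-1)})$.

(c) Since $x_{(d)}=0$, there is a first $j\ge1$ with $x_{(j)}<1$, and then $\psi(x_{(j-1)})=1$. If $x_{(j)}\ge-1$, the second term is at least $1$. Otherwise the first term is.
\end{proof}

Take $d$ and $q$ from~\eqref{eq:dq}, and set $\lambda:=192\epsilon/L$ and $f(x):=4\epsilon\lambda H(x/\lambda)$.
By~(a), $\nabla f(x)=4\epsilon\nabla H(x/\lambda)$ is $L$-Lipschitz, and $f(0)-f^\star\le1536\pi\epsilon^2d/L\le\Delta$.

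We use the Bernoulli estimator of Arjevani et al.~\cite{arjevani}, as in~\cite{zhang,wu}.
It draws $\xi\sim\mathrm{Bernoulli}(q)$ and returns $\nabla f(x)$ with the coordinates beyond $\prog(x)$ multiplied by $\xi/q$.
It is unbiased, and it is exact if $q=1$. If $q<1$, then by~(b) its $p$th central moment is at most
\[
(8\epsilon)^p\,\E|\xi/q-1|^p\le(8\epsilon)^p(q^{1-p}+1)\le2(8\epsilon)^pq^{1-p}\le\sigma^p.
\]
So we have an instance. By~(b), the estimate $g$ returned at $x$ satisfies
\begin{equation}\label{eq:gate}
\prog(g)\le\prog(x)+\xi.
\end{equation}

The proofs in~\cite{rennala,tyurin,wu} apply tail bounds to the random waiting times for new coordinates. We fix time windows in advance and bound the mean progress in each.

\begin{lem}\label{lem:window}
Let $J:=\lfloor d/2\rfloor$, and let $0=T_0\le\dots\le T_J\le\infty$ be deterministic times such that
\[
\sum_{i=1}^n\bigl\lfloor V_i(t)-V_i(T_{j-1})\bigr\rfloor\le\frac1{4q}\qquad\text{for all } j\in[J] \text{ and } t\in[T_{j-1},T_j).
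\]
Then every zero-respecting algorithm needs time $T_J$ on this instance.
\end{lem}

\begin{proof}
Call a computation \emph{internal} if it is begun and collected within one window $[T_{j-1},T_j)$. By hypothesis, each window has at most $1/(4q)$ internal computations.
Let $S_j$ count those in window $j$ that have $\xi=1$. Whether a computation is internal is settled before its sample is drawn, so $\E S_j\le1/4$.

Let $P_j$ be the largest progress of an estimate collected before $T_j$, or $0$ if there is none.
A computation begun before $T_{j-1}$ returns progress at most $P_{j-1}+1$, by~\eqref{eq:gate}.
During window $j$, the largest progress can therefore rise above this level only through internal computations, each of which adds at most its $\xi$. Hence
\[
P_j\le P_{j-1}+1+S_j.
\]
Since $d\ge2J$, Markov's inequality gives $\Pr(P_J\ge d)\le\Pr(S_1+\dots+S_J\ge J)\le1/4$.
On the complementary event, every point formed before $T_J$ has gradient norm at least $4\epsilon$, by Lemma~\ref{lem:chain}(c). Thus $\E\|\nabla f(\hat x)\|\ge3\epsilon$.
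\end{proof}

\subsection{The Proof of Theorem~\ref{thm:lower-fixed}}

\begin{proof}
Put
\[
\theta:=\frac12\min_{m\in[n]}\left(\sum_{i=1}^m\frac1{\tau_i}\right)^{-1}\left(m+\frac1{4q}\right)
\qquad\text{and}\qquad
N:=\sum_{i=1}^n\left\lfloor\frac\theta{\tau_i}\right\rfloor.
\]
We claim that $N\le1/(4q)$. If $N>0$, let $m\ge1$ be the number of workers with $\tau_i\le\theta$. Then
\[
m\le N\le\theta\sum_{i\le m}\frac1{\tau_i}\le\frac12\left(m+\frac1{4q}\right)\le\frac12\left(N+\frac1{4q}\right),
\]
which proves the claim. So Lemma~\ref{lem:window} applies with $T_j=j\theta$.
Finally, $J=\Omega(L\Delta/\epsilon^2)$ and $1/q\ge(\sigma/(184\epsilon))^{p/(p-1)}$, which gives $J\theta=\Omega(\mathcal T)$.
\end{proof}

\subsection{The Proof of Theorem~\ref{thm:lower-universal}}

\begin{proof}
Let $t\in[T_{j-1},T_j)$. With either definition of $T_j$, the integer $\sum_i\lfloor V_i(t)-V_i(T_{j-1})\rfloor$ is less than $\lceil1/(4q)\rceil$, and hence less than $1/(4q)$. Lemma~\ref{lem:window} completes the proof.
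\end{proof}

\end{document}
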